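\documentclass[reprint,amsmath,amssymb,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Roots, Residues, and Weights: Partition Functions as Exact Sums over Belief Propagation Gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Belief Propagation (BP) eliminates a self-edge of a binary graphical model by solving a quadratic equation and keeping one root. If the discarded root is added back, the elimination is exact. We ask whether this persists when there are many loops: is the Partition Function a sum of Bethe values over all complex BP solutions, with weights in closed form? We give an affirmative answer in two settings. For a generic bouquet, with any number of self-edges and any alphabets, the BP gauges resolve the identity, as the eigenvectors of a matrix do. The weight of a gauge is $1/\det(1-J)$, where $J$ is the Jacobian of BP-elimination, and the weighted sums of Bethe values and of beliefs give the exact Partition Function and marginals. Every connected model takes this form after contraction of a spanning tree and an arbitrarily weak softening. For a generic Ising model on a graph with even degrees, such as a periodic square or cubic lattice, we prove a second formula that needs neither contraction nor softening. Its weight is the graph zeta function times a product of local terms.
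\end{abstract}

\maketitle

\section{Introduction}

A graphical model describes a distribution of many variables as a product of local factors. Its normalization, the Partition Function $Z$, is $\#$P-hard to compute. Belief Propagation (BP) approximates $Z$ by the Bethe value $z_p$ at a stationary point $p$ of the Bethe Free Energy \cite{YFW}, or equivalently of the Gauge Function \cite{CC,CCM}. Loop Calculus \cite{CC} restores exactness by attaching exponentially many corrections to one stationary point.

Chertkov, Chernyak and Maximov \cite{CCM} traced the error of BP to a single operation. They showed that BP contracts normal edges exactly, so that every connected Multi-Graph Model (Multi-GM) reduces to a \emph{bouquet}: one node carrying self-edges. For a binary self-edge, BP-elimination leads to a quadratic equation. In their notation, the values at its two roots are
\begin{equation}
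\tfrac12\Big(h^{(0,0)}+h^{(1,1)}\pm\sqrt{(h^{(1,1)}-h^{(0,0)})^2+4h^{(0,1)}h^{(1,0)}}\Big),
\end{equation}
and the lower sign is discarded as unphysical. The two values add up to $h^{(0,0)}+h^{(1,1)}$, the result of exact elimination. For one loop this is the familiar relation between BP and the transfer matrix \cite{Weiss}. It cannot simply be iterated, because each value is an irrational function of the remaining gauges. Our question is whether the discarded roots nevertheless repair BP, through an identity
\begin{equation}
Z=\sum_{p}w_p\,z_p \label{eq:question}
\end{equation}
over all complex BP solutions, with $w_p$ explicit and computable from $p$ in polynomial time.

Sums over BP solutions have so far served as approximations. Unweighted sums over positive solutions underlie the cavity method \cite{MM}, and mixtures of such solutions describe random sparse models asymptotically \cite{CP}. Knoll et al.\ \cite{KMCP} computed all fixed points of small models and tested such mixtures numerically. The closest exact results are due to Watanabe. He counted the complex fixed points of generic Ising models \cite{W1}. For generic pair models he proved that $Z$ is algebraic over the symmetric functions of the Bethe values, and rational in them for a large class of graphs \cite{W2}. These theorems establish that a recovery map exists, without an additive formula for it. We use more information about each solution than its Bethe value, and obtain closed formulas in return.

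\subsection{Contributions of this manuscript}

\begin{itemize}
\item We prove a residue identity for coupled eigenvector problems. (Section \ref{sec:res}.)

\item We deduce that the BP gauges of a generic bouquet resolve the identity. This gives Eq.~(\ref{eq:question}), and the exact marginals with the same weights. The result extends to every connected Multi-GM, provided that the gauges created by softening are included. (Section \ref{sec:bouquet}.)

\item We prove Eq.~(\ref{eq:question}), with different weights, for generic Ising models on graphs with even degrees. The sum runs over the ordinary BP fixed points of the model, and it also yields the exact magnetizations. On other bridgeless graphs the identity holds with a sign at each spin of odd degree. (Section \ref{sec:ising}.)
\end{itemize}

Section \ref{sec:pre} fixes notation and states the standard tools. Section \ref{sec:disc} discusses what remains open, and Appendix \ref{app} contains two examples.

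\section{Preliminaries}\label{sec:pre}

All weights and gauges are complex. A statement is \emph{generic} if it holds outside a proper algebraic subset of the parameters. It then holds for almost all positive parameters as well.

\subsection{Bouquets and BP Gauges}

A bouquet has self-edges $\alpha=1,\dots,n$ with alphabets of sizes $q_\alpha\ge2$. Its factor is a matrix $F$ acting on $\bigotimes_\alpha\mathbb C^{q_\alpha}$, and $Z=\tr F$. A gauge assigns to each edge a nonzero column $x_\alpha$ and a nonzero row $y_\alpha$, each up to scale. Gauges form a product $\mathcal X$ of projective spaces, of dimension $D=2\sum_\alpha(q_\alpha-1)$. Put
\begin{equation}
h\doteq\Big(\bigotimes_\alpha y_\alpha\Big)F\Big(\bigotimes_\alpha x_\alpha\Big).
\end{equation}
For each $\alpha$ we have $h=y_\alpha M_\alpha x_\alpha$, where the matrix $M_\alpha$ is multilinear in the gauges of the other edges.

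\begin{definition}[Gauge Function and BP gauge, after \cite{CCM}]
Where all $y_\alpha x_\alpha\ne0$, set
\begin{equation}
P_\alpha\doteq\frac{x_\alpha y_\alpha}{y_\alpha x_\alpha},\qquad \Pi\doteq\bigotimes_\alpha P_\alpha,\qquad z\doteq\frac{h}{\prod_\alpha y_\alpha x_\alpha}=\tr(F\Pi).
\end{equation}
A BP gauge is a stationary point of the Gauge Function $z$.
\end{definition}

Differentiating $z$ gives the BP equations
\begin{equation}
\forall\alpha:\qquad M_\alpha x_\alpha=\lambda_\alpha x_\alpha,\qquad y_\alpha M_\alpha=\lambda_\alpha y_\alpha .\label{eq:BP}
\end{equation}

\begin{definition}[Regular factor and weights]
The factor $F$ is regular if every solution of Eq.~(\ref{eq:BP}) in $\mathcal X$ has all $y_\alpha x_\alpha\neq0$, and the Hessian $H$ of $z$ is invertible there. The weight of a BP gauge is
\begin{equation}
w\doteq\frac{\prod_\alpha\det H_{\alpha\alpha}}{\det H},\label{eq:w}
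\end{equation}
where $H_{\alpha\alpha}$ is the block of $H$ belonging to the coordinates of $(x_\alpha,y_\alpha)$.
\end{definition}

The weight does not depend on the coordinates chosen for each edge. When the blocks $H_{\alpha\alpha}$ are invertible, let every edge solve its own pair of equations (\ref{eq:BP}) with the other gauges held fixed. This parallel BP-elimination has Jacobian $J=1-(\bigoplus_\alpha H_{\alpha\alpha})^{-1}H$, so $w=1/\det(1-J)$.

\subsection{Residues and Dimension Counts}

Let $p$ be an isolated zero of a holomorphic map $\Phi=(\Phi_1,\dots,\Phi_D)$ in $D$ variables, and let $G$ be holomorphic. We use three properties of the Grothendieck residue $\Res_p[G/\Phi]$ \cite{GH,Tsikh}.
\begin{itemize}
\item[(a)] At a simple zero it equals $G(p)/\det\partial\Phi(p)$.
\item[(b)] It vanishes if $G$ belongs to the local ideal generated by the $\Phi_k$.
\item[(c)] If $G$ and $\Phi$ depend holomorphically on parameters, so does the sum of the residues at the zeros near $p$.
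\end{itemize}

We also use the usual dimension count. Suppose that a system of equations imposes at least $c$ independent linear conditions on its parameters at each point of a variety $Y$. Then its generic solution set in $Y$ has dimension at most $\dim Y-c$. If $Y$ is smooth and the system consists of exactly $c=\dim Y$ equations, the generic solutions are simple, by the Bertini--Sard theorem.

\begin{lemma}[Regularity]\label{lem:reg}
A generic factor is regular.
\end{lemma}

\begin{proof}
At any point of $\mathcal X$, the value of $h$ and its $D$ first derivatives in an affine chart are independent linear functions of $F$. Where all $y_\alpha x_\alpha\ne0$, the $D$ equations $dz=0$ are therefore independent, and generically their solutions are simple.

Now fix a nonempty set $S$ of edges. The points with $y_\alpha x_\alpha=0$ exactly for $\alpha\in S$ form a variety $\mathcal X_S$ of dimension $D-|S|$. Eq.~(\ref{eq:BP}) gives $h=\lambda_\alpha y_\alpha x_\alpha$ for every $\alpha$. On $\mathcal X_S$ this forces $h=0$, and $\lambda_\alpha=0$ for $\alpha\notin S$. The value and first derivatives of $h$ are then linear functions of the remaining $|S|$ eigenvalues. This imposes at least $D+1-|S|$ conditions on $F$, so generically $\mathcal X_S$ contains no solution.
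\end{proof}

\section{Residues of Coupled Eigenvector Problems}\label{sec:res}

In this Section let $\mathcal X=\prod_i\mathbb P^{k_i}$ and $D=\sum_ik_i$, and fix integers $d_{ij}\geq0$ with $d_{ii}=0$. Let $\mathcal A$ be the vector space of tuples $A=(A_i)$, where $A_i(x)$ is a square matrix of size $k_i+1$ whose entries are homogeneous of degree $d_{ij}$ in $x_j$. A \emph{root} of $A$ is a point with $A_i(x)x_i=\lambda_ix_i$ for all $i$. In a chart $x_{i0}=1$ we write
\begin{equation}
\lambda_i\doteq(A_ix_i)_0,\qquad \Phi_{ik}\doteq\lambda_ix_{ik}-(A_ix_i)_k\quad(1\le k\le k_i),\qquad \Delta\doteq\det\partial\Phi .\label{eq:Phi}
\end{equation}

The next statement belongs to the family of fixed point formulas of Atiyah--Bott, Baum--Bott and Carrell--Lieberman \cite{AB,BB,CL}. Its case $l=k$ is a version of the holomorphic Lefschetz formula. We prove directly the form that we need.

\begin{lemma}[Leading coefficient]\label{lem:res}
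Let $G=g(x)\prod_i\lambda_i^{l_i}$, where $l_i\ge0$ and the polynomial $g$ is homogeneous of degree $\sum_i(k_i-l_i)d_{ij}$ in each $x_j$. If $A$ has finitely many roots, then
\begin{equation}
\sum_p\Res_p[G/\Phi]=\begin{cases}0&\text{if $l_i<k_i$ for some $i$,}\\ g&\text{if $l=k$, in which case $g$ is a constant.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Keep $g$ fixed and vary $A$. At a root, $G$ and $\Delta$ are elements of the fiber of the same line bundle, of degree $\sum_ik_id_{ij}$ in $x_j$. So $G/\Delta$ does not depend on the chart. At each point the equations $\Phi=0$ are $D$ independent linear conditions on $A$. Hence a generic $A$ has only simple roots, and we set $\Sigma(A)=\sum_pG/\Delta$. By (a), (c) and compactness of $\mathcal X$, the function $\Sigma$ extends holomorphically to every $A$ with finitely many roots, and it equals the sum of residues there.

The remaining $A$ form an algebraic set of codimension at least two. Indeed, the pairs $(x,A)$ with $x$ a root of $A$ form a vector bundle over $\mathcal X$, which is irreducible of dimension $\dim\mathcal A$. Simple roots exist: take each $A_i$ to be a polynomial times a constant matrix with distinct eigenvalues. The pairs with a non-isolated root thus have dimension at most $\dim\mathcal A-1$, and they project to $\mathcal A$ with fibers of positive dimension.

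By Hartogs' theorem, $\Sigma$ is entire. It is homogeneous of degree $l_i-k_i$ in $A_i$. It therefore vanishes if one of these degrees is negative, and it is constant if all are zero.

It remains to show that the constant is $1$ when $l=k$ and $g=1$. This is clear for $D=0$, and we use induction on $D$. Suppose $k_1\ge1$. Let $u$ be the last coordinate of $x_1$, let $\mathcal X'=\{u=0\}$, and take $A$ generic among the tuples in which the last row of $A_1$ is zero.

Outside $\mathcal X'$ the equations are still $D$ independent conditions, so the roots there are simple. They have $\lambda_1=0$ and contribute nothing. The roots in $\mathcal X'$ are those of the restricted system, which is a generic system on $\mathcal X'$. They are simple for that system, with determinant $\Delta'$, and they have $\lambda_1\ne0$ because $\lambda_1=0$ is one further condition. The one additional equation is $\lambda_1u=0$, so $\Delta=\lambda_1\Delta'$. Hence $\lambda_1^{k_1}/\Delta=\lambda_1^{k_1-1}/\Delta'$, and the constants for $\mathcal X$ and $\mathcal X'$ agree.
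\end{proof}

\section{From BP Gauges to the Partition Function}\label{sec:bouquet}

\begin{theorem}[Completeness of BP gauges]\label{thm:main}
For a bouquet with a regular factor, the sum over all BP gauges satisfies
\begin{equation}
\sum_pw_p\,\Pi_p=1.\label{eq:complete}
\end{equation}
Consequently, for every edge $\alpha$,
\begin{equation}
Z=\sum_pw_pz_p,\qquad \tr_{\setminus\alpha}F=\sum_pw_pz_pP_{\alpha,p},\label{eq:Z}
\end{equation}
where $\tr_{\setminus\alpha}$ is the partial trace over the other edges.
\end{theorem}

\begin{proof}
\emph{Step 1: a larger family.} Let the $M_\alpha$ be arbitrary, mutually unrelated matrices, each multilinear in the gauges of the other edges. Consider
\begin{equation}
M_\alpha x_\alpha=\lambda_\alpha x_\alpha,\qquad y_\alpha M_\alpha=\mu_\alpha y_\alpha .\label{eq:large}
\end{equation}
This is a system of the kind treated in Section \ref{sec:res}, with two projective spaces of dimension $k_\alpha=q_\alpha-1$ for each edge. It says that $M_\alpha$ preserves the line of $x_\alpha$ and the hyperplane $\ker y_\alpha$. These are $2k_\alpha$ conditions if $y_\alpha x_\alpha\ne0$, and $2k_\alpha-1$ conditions otherwise. On each $\mathcal X_S$, including $S=\emptyset$, the number of conditions equals the dimension. So a generic tuple $(M_\alpha)$ has finitely many roots. Call a root \emph{matched} if $\lambda_\alpha=\mu_\alpha$ for all $\alpha$.

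\emph{Step 2: a numerator that selects matched roots.} Let $\chi_\alpha(\lambda)=\det(\lambda-M_\alpha)$, and define the matrix polynomial
\begin{equation}
G\doteq\bigotimes_\alpha\left(\frac{\chi_\alpha(\lambda_\alpha)-\chi_\alpha(\mu_\alpha)}{\lambda_\alpha-\mu_\alpha}\;\adj(\lambda_\alpha-M_\alpha)\right).
\end{equation}
The factor $\alpha$ is homogeneous of degree $2k_\alpha$ in $(\lambda_\alpha,\mu_\alpha,M_\alpha)$. Its coefficient of $\lambda_\alpha^{k_\alpha}\mu_\alpha^{k_\alpha}$ is the identity matrix. In every other monomial, $\lambda_\alpha$ or $\mu_\alpha$ has exponent less than $k_\alpha$. Applying Lemma \ref{lem:res} to each monomial gives, for a generic tuple,
\begin{equation}
\sum_p\Res_p[G/\Phi]=1.\label{eq:sumres}
\end{equation}

By Eq.~(\ref{eq:Phi}), the entries of $(\lambda_\alpha-M_\alpha)x_\alpha$ belong to the ideal of $\Phi$. Multiplying by the adjugate and using $x_{\alpha0}=1$ shows that $\chi_\alpha(\lambda_\alpha)$ belongs to it. So does $\chi_\alpha(\mu_\alpha)$. At a root with $\lambda_\alpha\ne\mu_\alpha$, all entries of $G$ then lie in the local ideal, and the residue vanishes by (b). Only matched roots contribute to Eq.~(\ref{eq:sumres}).

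\emph{Step 3: the residue at a BP gauge.} Return to the matrices $M_\alpha$ defined by $F$. Choose bases in which a given BP gauge is the origin of the chart $x_\alpha=(1,u_\alpha)^T$, $y_\alpha=(1,v_\alpha)$. At the origin $M_\alpha=z\oplus M'_\alpha$ and $\lambda_\alpha=\mu_\alpha=z$. Hence $\adj(z-M_\alpha)=\det(z-M'_\alpha)P_\alpha$ and $\chi_\alpha'(z)=\det(z-M_\alpha')$, so that
\begin{equation}
G=\Pi\prod_\alpha\det(z-M'_\alpha)^2 .\label{eq:Gp}
\end{equation}
To first order at the origin, the equations $\Phi$ for $x_\alpha$ equal $-\partial z/\partial v_\alpha$, and those for $y_\alpha$ equal $-\partial z/\partial u_\alpha$. Thus $\partial\Phi$ is $-H$ with the two groups of rows of each edge interchanged, and the root is simple. The diagonal block of $\partial\Phi$ for the edge $\alpha$ is $(z-M_\alpha')\oplus(z-M_\alpha')^T$. The sign and the interchange affect the numerator and denominator of Eq.~(\ref{eq:w}) equally. Therefore $G/\Delta=w\Pi$.

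\emph{Step 4: the limit.} Let generic tuples converge to the tuple defined by $F$. By compactness their matched roots accumulate only at solutions of Eq.~(\ref{eq:BP}), which are BP gauges by regularity. Each BP gauge is a simple root, so exactly one root converges to it. That root is matched, because $(\lambda_\alpha-\mu_\alpha)y_\alpha x_\alpha=0$ and $y_\alpha x_\alpha\ne0$. The limit of Eq.~(\ref{eq:sumres}) is thus Eq.~(\ref{eq:complete}).

Finally, multiply Eq.~(\ref{eq:complete}) by $F$. At a BP gauge $\tr(F\Pi)=z$ and $\tr_{\setminus\alpha}(F\Pi)=zP_\alpha$, which proves Eq.~(\ref{eq:Z}).
\end{proof}

Several comments may help to interpret the theorem.
\begin{itemize}
\item The diagonal of $P_\alpha$ is the BP belief of the edge $\alpha$, and the diagonal of $\tr_{\setminus\alpha}F/Z$ is its exact marginal. The exact marginals are thus an affine combination of BP beliefs, with complex coefficients $w_pz_p/Z$.

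\item For $n=1$ all weights equal one, and Eq.~(\ref{eq:complete}) is the spectral decomposition of the identity. For $n\ge2$ the weights cannot be omitted (Appendix \ref{app}).

\item For Hermitian $F$, Eq.~(\ref{eq:BP}) is the complexified Hartree equation for $n$ distinguishable particles. For regular $F$ its product solutions therefore span the whole Hilbert space. Related questions on the number and span of the critical rank-one approximations of a tensor are studied in \cite{FO,DOT}.

\item Suppose $z\ne0$. Let $B$ be the Jacobian of the ordinary BP update, $x_\alpha\mapsto M_\alpha x_\alpha$ and $y_\alpha\mapsto y_\alpha M_\alpha$, and let $\zeta\doteq1/\det(1-B)$ be the graph zeta function of \cite{WF}. In Step 3 we have $\partial\Phi=z(1-B)$, so Eq.~(\ref{eq:Gp}) gives
\begin{equation}
w=\zeta\prod_\alpha\det(1-R_\alpha)^2,\qquad R_\alpha\doteq M'_\alpha/z .\label{eq:zeta}
\end{equation}
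For a binary edge, $R_\alpha$ is the ratio of the discarded value to the retained one.
\end{itemize}

\begin{corollary}[General Multi-GM]\label{cor:general}
Let $F$ be obtained from a connected Multi-GM by contracting a spanning tree, and let $F'$ be a generic positive matrix. For all but finitely many $\epsilon$,
\begin{equation}
Z=\sum_pw_p\tr(F\Pi_p),
\end{equation}
where the gauges and weights are those of the softened factor $F+\epsilon F'$. Every BP fixed point of the original model with nonzero normalizations and $\det(1-B)\neq0$ is the limit, as $\epsilon\to0$, of exactly one of these gauges. Its term tends to $wz$, with $w$ given by Eq.~(\ref{eq:zeta}). Here $B$ is the BP Jacobian on the original graph, and $R_\alpha$ is the product of its blocks around the fundamental cycle of $\alpha$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:reg}, $F'+F/\epsilon$ is regular for all but finitely many $\epsilon$, and regularity is invariant under scaling. Multiplying Eq.~(\ref{eq:complete}) by $F$ and taking the trace gives the formula.

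Solving the BP updates along the tree turns the remaining updates into those of the bouquet, and preserves the Bethe value \cite{CCM}. Accordingly, $1-B$ is replaced by its Schur complement with respect to the tree messages. The tree block of $B$ is nilpotent, so $\det(1-B)$ is unchanged. The gauge is thus nondegenerate and continues uniquely in $\epsilon$. Finally, $R_\alpha$ is the derivative of the update of $x_\alpha$ with respect to $x_\alpha$, which the chain rule expresses as the stated product.
\end{proof}

Softening may also create gauges that do not converge to such fixed points, and we do not claim that their contribution tends to zero. The next Section treats a large class of graphs without softening.

\section{Ising Models}\label{sec:ising}

Let $\Gamma=(V,E)$ be a connected multi-graph without self-edges, with degrees $d_i$. Up to a constant, an Ising model with arbitrary fields and couplings has the form
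\begin{equation}
f(\sigma)=\prod_{i\in V}\theta_i^{\sigma_i}\prod_{e=ij\in E}s_e^{\sigma_i\sigma_j},\qquad \sigma\in\{0,1\}^V,\qquad Z=\sum_\sigma f(\sigma).
\end{equation}
It is a Multi-GM with an equality node for each spin and a node of degree two for each coupling.

It is convenient to describe BP solutions by their beliefs $b_i(\sigma_i)$ and $b_e^{\sigma_i\sigma_j}$. Normalized, locally consistent beliefs are affine functions of the coordinates $\beta_i=b_i(1)$ and $\xi_e=b_e^{11}$. For $e=ij$ write
\begin{equation}
\bar\beta_i\doteq1-\beta_i,\qquad t_i\doteq\beta_i/\bar\beta_i,\qquad \rho_{ie}\doteq b_e^{10}/b_e^{00},\qquad \rho_{je}\doteq b_e^{01}/b_e^{00}.
\end{equation}

\begin{definition}[BP solutions in belief coordinates; see \cite{YFW,W1}]
A BP solution is a complex belief vector with nonzero entries such that
\begin{equation}
\theta_i=t_i^{1-d_i}\prod_{e\ni i}\rho_{ie},\qquad s_e=\frac{b_e^{00}b_e^{11}}{b_e^{01}b_e^{10}}.\label{eq:ising}
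\end{equation}
Its Bethe value, and the Hessian determinant of the Bethe Free Energy, are
\begin{equation}
z=\frac{\prod_i\bar\beta_i^{\,d_i-1}}{\prod_eb_e^{00}},\qquad \mathcal H=\det\frac{\partial(\log\theta,\log s)}{\partial(\beta,\xi)} .
\end{equation}
\end{definition}

At product beliefs we have $s=1$ and $\theta=t$, and $\partial s_e/\partial\xi_e\neq0$, so $\mathcal H\ne0$ there. The map $\Theta:(\beta,\xi)\mapsto(\theta,s)$ is therefore dominant, and generically there are finitely many solutions, all simple. Define
\begin{equation}
W\doteq\frac{(-1)^{|E|-|V|}}{\mathcal H}\prod_{e=ij}\frac{(s_e-1)^2}{s_e}\,\frac{\det b_e}{\beta_i\bar\beta_i\beta_j\bar\beta_j}
=(-1)^{|E|-|V|}\,\zeta\,\frac{\prod_e(\det b_e)^3}{\prod_i(\beta_i\bar\beta_i)^{2d_i-1}} .\label{eq:W}
\end{equation}
The second expression follows from the formula $\zeta^{-1}=\mathcal H\prod_eb_e^{00}b_e^{01}b_e^{10}b_e^{11}\prod_i(\beta_i\bar\beta_i)^{1-d_i}$ of \cite{WF}. Only the first is used in the proof.

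\begin{theorem}[Ising sum rule]\label{thm:ising}
Suppose that $\Gamma$ has no bridge. Let $o$ be a spin with $d_o\ge3$, and let $c\in\{0,1\}$. For generic $(\theta,s)$, the sum over all BP solutions satisfies
\begin{equation}
\sum_p\frac{W_p\,z_p}{b_{o,p}(c)}=\sum_\sigma(-1)^{\sum_id_i\sigma_i}\,\big(1+(d_o-1)\delta_{\sigma_o,c}\big)\,f(\sigma).\label{eq:rule}
\end{equation}
\end{theorem}

A graph with even degrees has no bridge, and the sign in Eq.~(\ref{eq:rule}) disappears for it. Adding and subtracting the cases $c=0,1$ gives the following.

\begin{corollary}[Even degrees]\label{cor:even}
Suppose that all degrees are even and $d_o\ge4$. Set $w\doteq W/\big((d_o+1)\beta_o\bar\beta_o\big)$. For generic $(\theta,s)$,
\begin{equation}
Z=\sum_pw_pz_p,\qquad \sum_\sigma(2\sigma_o-1)f(\sigma)=-\frac{d_o+1}{d_o-1}\sum_pw_pz_p\,(2\beta_{o,p}-1).
\end{equation}
\end{corollary}

Apart from a single spin, the only connected even graphs left out are cycles, for which $w=1$. For a bridgeless graph with odd degrees, Eq.~(\ref{eq:rule}) expresses $Z$ through the BP solutions of the model with fields $(-1)^{d_i}\theta_i$.

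Let $L(\theta,s)$ be the left side of Eq.~(\ref{eq:rule}), which is a rational function. We show that $L$ is a Laurent polynomial in $\theta$, and then compute its coefficients at strong fields.

Both steps use \emph{spin flips}. Exchanging the two labels of a spin $i$ inverts $\theta_i$ and the incident $s_e$, and multiplies each neighboring $\theta_j$ by the couplings between $i$ and $j$. It acts on $(\beta,\xi)$ by an affine map of determinant $\pm1$, so it preserves $\mathcal H$. It changes the sign of each incident $\det b_e$. After restoring the normalization $f(0)=1$, and relabeling $c$ if $i=o$, both sides of Eq.~(\ref{eq:rule}) are multiplied by $(-1)^{d_i}/\theta_i$.

We also record the consistency conditions on an edge $e=ij$:
\begin{equation}
\bar\beta_i=b_e^{00}(1+\rho_{je}),\qquad t_i=\rho_{ie}\,\frac{1+s_e\rho_{je}}{1+\rho_{je}} .\label{eq:cons}
\end{equation}

\subsection{Absence of Poles}

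\begin{lemma}[No poles]\label{lem:poles}
The function $L$ is regular on $T\doteq\{\theta_i\ne0,\ s_e\ne0,1\}$.
\end{lemma}

\begin{proof}
Since $\det b_e=(s_e-1)b_e^{01}b_e^{10}$, the form $L\,d\log\theta\,d\log s$ is the trace under $\Theta$, that is the sum over preimages, of
\begin{equation}
\eta=\frac{(-1)^{|V|}}{b_o(c)}\prod_e\frac{(1-s_e)^3\,b_e^{01}b_e^{10}}{s_e\,b_e^{00}}\prod_i\frac{1}{\beta_i^{d_i}\bar\beta_i}\;d\beta\,d\xi .\label{eq:eta}
\end{equation}
The trace of a holomorphic top-degree form under a finite map is holomorphic \cite{Abel}. It thus suffices to show that $\eta$ has no pole along any prime divisor of the normalization of $T$ in the field $\mathbb C(\beta,\xi)$. Let $v$ be the order of vanishing along such a divisor. Then $v(\theta_i)=v(s_e)=v(s_e-1)=0$. Put
\[
\tau_i=v(t_i),\qquad m_i=v(1+t_i),\qquad \nu_{ie}=v(\rho_{ie}),\qquad \kappa_{ie}=v(1+\rho_{ie}),
\]
so that $v(\bar\beta_i)=-m_i$ and $v(\beta_i)=\tau_i-m_i$. Flips preserve $T$ and multiply $\eta$ by a unit. We may therefore assume that all $\tau_i\ge0$, and then all $m_i\geq0$.

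With the notation $a^\pm=\max(\pm a,0)$, Eqs.~(\ref{eq:ising},\ref{eq:cons}) give
\begin{align}
&\textstyle\sum_{e\ni i}\nu_{ie}=(d_i-1)\tau_i,\label{eq:v1}\\
&-v(b_e^{00})=m_i+\kappa_{je}=m_j+\kappa_{ie},\label{eq:v2}\\
&\kappa_{je}=(\nu_{ie}-\tau_i)^+-\nu_{je}^- .\label{eq:v3}
\end{align}
To check the last relation, note that $\nu_{ie}-\tau_i=v(1+\rho_{je})-v(1+s_e\rho_{je})$. If $\nu_{je}<0$, both orders on the right equal $\nu_{je}$. Otherwise both are nonnegative, and at most one is positive because $s_e-1$ is a unit.

Let $\ell_e$ be an entry of $b_e$ of largest order, so that $v(\ell_e)=v(b_e^{00})+\nu_{ie}^++\nu_{je}^+$. We have $d\beta\,d\xi=\pm d\beta\,d\ell$. Write $\eta=g\,d\log\beta\,d\log\ell$. A wedge product of logarithmic differentials has at most a simple pole, so $\eta$ is regular whenever $v(g)>0$. From Eq.~(\ref{eq:eta}),
\[
v(g)+v(b_o(c))=\sum_{e=ij}\big(2v(b_e^{00})+\nu_{ie}+\nu_{je}+\nu_{ie}^++\nu_{je}^+\big)+\sum_i\big(d_im_i-(d_i-1)\tau_i\big).
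\]
By Eqs.~(\ref{eq:v1},\ref{eq:v2}) the right side is $\sum_i\sum_{e\ni i}(\nu_{ie}^+-\kappa_{ie})$. By Eq.~(\ref{eq:v3}) this equals $\sum_i\gamma_i$, where
\[
\gamma_i\doteq\sum_{e\ni i}\big(|\nu_{ie}|-(\nu_{ie}-\tau_i)^+\big)=\sum_{e\ni i}\big|\min(\nu_{ie},\tau_i)\big| .
\]
If some $\nu_{ie}\ge\tau_i$, then $\gamma_i\ge\tau_i$. Otherwise Eq.~(\ref{eq:v1}) gives $\gamma_i\ge(d_i-1)\tau_i\geq\tau_i$. Moreover, by Eq.~(\ref{eq:v1}), $\gamma_i=0$ forces $\tau_i$ and all $\nu_{ie}$ to vanish. Since $v(b_o(c))\le\tau_o-m_o$, we obtain
\begin{equation}
v(g)\ge m_o+(\gamma_o-\tau_o)+\sum_{i\ne o}\gamma_i\ge0 .
\end{equation}

Suppose that $v(g)=0$. Then $m_o=0$, $\gamma_o=\tau_o$, and $\tau_i=\nu_{ie}=0$ for $i\ne o$. Assume first that $\tau_o>0$. As $d_o\ge3$, the equality $\gamma_o=\tau_o$ requires one edge $e=oj$ to have $\nu_{oe}=(d_o-1)\tau_o$, and the other edges at $o$ to have $\nu=0$. By Eq.~(\ref{eq:v3}), the only nonzero $\kappa$ is then $\kappa_{je}=(d_o-2)\tau_o$. By Eq.~(\ref{eq:v2}), $m$ changes across $e$ and across no other edge. This is impossible, because $e$ lies on a cycle.

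Hence $\tau_o=0$. Then all $\nu$ and $\kappa$ vanish, and $m$ is constant and equal to $m_o=0$. Every belief entry is a unit along the divisor, and Eq.~(\ref{eq:eta}) shows directly that $\eta$ is regular.
\end{proof}

\subsection{Coefficients at Strong Fields}

The description of the solutions in Steps 1 and 2 below follows Watanabe \cite{W1}. We include the short argument for completeness.

\begin{proof}[Proof of Theorem \ref{thm:ising}]
Fix generic $s$. By Lemma \ref{lem:poles}, $L$ is a Laurent polynomial in $\theta$. A flip of the spin $i$ replaces the exponent $k_i$ by $1-k_i$ on both sides of Eq.~(\ref{eq:rule}). It is therefore enough to compare the coefficients of $\theta^k$ with all $k_i\le0$. We must show that this coefficient of $L$ is $1+(d_o-1)\delta_{0,c}$ for $k=0$, and is zero otherwise.

At fixed $s$, the beliefs lie on the variety $Y$ defined by
\[
Q_e\doteq b_e^{00}b_e^{11}-s_eb_e^{01}b_e^{10}=0\qquad(e\in E).
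\]
Each $Q_e$ is quadratic in $\xi_e$ with leading coefficient $1-s_e$. Put $Q_e'\doteq\partial Q_e/\partial\xi_e=b_e^{00}+b_e^{11}+s_e(b_e^{01}+b_e^{10})$. Eq.~(\ref{eq:ising}) gives $\partial\log s_e/\partial\xi_e=Q'_e/(s_eb_e^{01}b_e^{10})$. Dividing Eq.~(\ref{eq:eta}) by $d\log s$, we find that $L\,d\log\theta$ is the trace of the following form on $Y$:
\begin{equation}
\omega=\frac{1}{b_o(c)}\prod_eK_e\prod_i\frac{-d\beta_i}{\beta_i^{d_i}\bar\beta_i},\qquad K_e\doteq\frac{(1-s_e)^3(b_e^{01}b_e^{10})^2}{b_e^{00}\,Q_e'} .\label{eq:omega}
\end{equation}

\emph{Step 1: as all $\theta_i\to0$, every solution has $\beta$ approaching $\{0,1\}^V$.} Eliminating $\rho_{je}$ from Eq.~(\ref{eq:cons}) gives
\[
s_e\rho_{ie}^2+\big(s_e-t_i+(1-s_e)\bar\beta_j/\bar\beta_i\big)\rho_{ie}-t_i=0 .
\]
Suppose that along a sequence of solutions $t_i$ has a finite nonzero limit, while the ratios $\bar\beta_j/\bar\beta_i$ stay bounded. Then the $\rho_{ie}$ stay away from $0$ and $\infty$, and by Eq.~(\ref{eq:ising}) $\theta_i$ cannot tend to zero. Applied along a subsequence to the spin with the largest $|\bar\beta_i|$, this shows that $\beta$ stays bounded, since otherwise $t_i\to-1$. Applied again, it excludes any limit point with some $\beta_i\notin\{0,1\}$.

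\emph{Step 2: charts.} Near a corner of $\{0,1\}^V$, let $u_i$ be whichever of $\beta_i,\bar\beta_i$ is small. Up to flips, $u_i=\bar\beta_i$ and $u_j=\bar\beta_j$, and the equation for $y=b_e^{00}$ reads
\[
y(1-u_i-u_j+y)=s_e(u_i-y)(u_j-y).
\]
It has two holomorphic branches. On the \emph{active} branch $y$ is near $1/(s_e-1)$, and all entries of $b_e$ are units. On the \emph{frozen} branch $y=u_iu_j(s_e+\cdots)$, and each $b_e^{\sigma_i\sigma_j}$ is a unit times $b_i(\sigma_i)b_j(\sigma_j)$. On both branches $Q'_e$ is a unit. Over a neighborhood of the corners, $Y$ is thus a disjoint union of charts with coordinates $u$, indexed by a corner and a set of active edges.

Let $a_i$ be the number of active edges at $i$. Then $\theta_i$ is a unit times $t_i^{1-a_i}$. A chart contains solutions with small $\theta$ only if each spin has either $a_i=0$ and $u_i=\beta_i$, or $a_i\ge2$ and $u_i=\bar\beta_i$. In such a chart, after multiplying the coordinates by units, $\theta_i$ is a positive power of the $i$-th coordinate. The preimage of a small torus $|\theta_i|=\epsilon$ is then a coordinate torus. By Cauchy's formula, the coefficient of $\theta^k$ in $L$ is the sum over these charts of the residues of $\theta^{-k}\omega$ at $u=0$.

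\emph{Step 3: only one chart contributes.} The factor $K_e$ is a unit on an active edge, and a unit times $\beta_i^2\bar\beta_i\beta_j^2\bar\beta_j$ on a frozen edge. Up to a unit, therefore,
\[
\omega=\frac1{b_o(c)}\prod_i\beta_i^{\,d_i-2a_i}\,\bar\beta_i^{\,d_i-a_i-1}\,d\beta_i .
\]
A frozen edge has an endpoint $i\ne o$, and $a_i<d_i$ there. The form $\theta^{-k}\omega$ is then holomorphic in $u_i$, and its residue vanishes. This leaves the chart with all edges active and all $u_i=\bar\beta_i$, where
\[
\omega=\frac{1}{b_o(c)}\prod_eK_e\prod_i\frac{du_i}{u_i(1-u_i)^{d_i}} .
\]

The poles in $u_j$ for $j\ne o$ are simple. The residue thus vanishes if $k_j<0$ for some $j\ne o$, and otherwise we may set these $u_j$ to zero. On an active edge $e=ij$ with $u_j=0$ we have
\[
b_e^{10}=-b_e^{00},\qquad b_e^{01}=\frac1{1-s_e},\qquad b_e^{11}=\frac{-s_e}{1-s_e},\qquad Q_e'=(1-s_e)b_e^{00},
\]
so $K_e=1$ for every value of $u_i$. What remains is
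\[
\Res_{u_o=0}\frac{\theta_o^{-k_o}\,du_o}{b_o(c)\,u_o(1-u_o)^{d_o}},\qquad b_o(0)=u_o,\quad b_o(1)=1-u_o .
\]
Since $\theta_o$ vanishes to order $d_o-1\ge2$, this is zero for $k_o<0$. For $k_o=0$ it equals $d_o$ if $c=0$, and $1$ if $c=1$, as required.
\end{proof}

\section{Discussion and Path Forward}\label{sec:disc}

The roots discarded by BP-elimination account exactly for the error of BP, on generic bouquets and for generic Ising models with even degrees. Loop Calculus reaches $Z$ from one solution and correlations of all orders. Our formulas reach it from all solutions, using only the beliefs and the Hessian at each. Given a solution, its term takes polynomially many arithmetic operations in the size of the factor tables. The number of terms is in general at least exponential, so no fast algorithm is implied. Three questions remain.

\begin{itemize}
\item \underline{\bf General graphs without softening}: We have no closed formula over the unsoftened BP fixed points for generic factors on an arbitrary graph. The first case to settle is the Ising model on cubic graphs, where one would have to remove the sign in Eq.~(\ref{eq:rule}).

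\item \underline{\bf Truncation}: The two formulas treat the physical solution differently. When a bouquet factor is close to a tensor product of positive matrices, $J$ is small at the physical gauge and its weight is close to one. The Ising weight (\ref{eq:W}) of the physical solution tends to zero at weak coupling, so the unphysical solutions carry the whole sum in that limit. It would be useful to know when a few terms of either sum give a controlled approximation.

\item \underline{\bf Higher alphabets}: Theorem \ref{thm:main} holds for all alphabets, whereas Theorem \ref{thm:ising} is binary. An extension to the $q$-state pair models of \cite{W2} is open. Because our weights involve beliefs, they also leave open the conjecture of \cite{W2} that $Z$ is rational in the Bethe values alone on every graph.
\end{itemize}

\appendix

\section{Two Examples}\label{app}

\emph{Two binary self-edges.} Let $F=c+\sum_{a=1}^3g_a\,\varsigma_a\otimes\varsigma_a$, where the $\varsigma_a$ are the Pauli matrices and the $g_a^2$ are distinct and nonzero. There are twelve BP gauges, $\Pi=\frac14(1\pm\varsigma_a)\otimes(1\pm\varsigma_a)$, with Bethe values $c\pm g_a$. Their unweighted sum is $12c$, whereas $Z=4c$. The four gauges with a given $a$ add up to the identity and share the weight
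\[
w_a=\prod_{a'\ne a}\big(1-g_{a'}^2/g_a^2\big)^{-1}.
\]
Theorem \ref{thm:main} reduces to $w_1+w_2+w_3=1$, which follows from Lagrange interpolation.

\emph{Two spins joined by three edges.} Give each edge the weight $1+u$ for equal spins and $1-u$ otherwise. There are eight BP solutions: the paramagnetic one, three others with zero magnetization, a ferromagnetic pair, and an antiferromagnetic pair. In this order, the four groups contribute to $\sum_pW_pz_p/(\beta_o\bar\beta_o)$ as follows:
\[
-\frac{64u^9}{(1-4u^2)(1-u^2)^2}-\frac{192u^3}{(1-u^2)^2}-\frac{4(3u-1)(1-u)^3}{(2u-1)(1+u)^2}+\frac{4(3u+1)(1+u)^3}{(2u+1)(1-u)^2}=48u+16u^3 .
\]
The right side equals $8\big((1+u)^3-(1-u)^3\big)$, which is the sum over $c$ of the right side of Eq.~(\ref{eq:rule}) in this normalization.

\begin{thebibliography}{99}

\bibitem{YFW} J. S. Yedidia, W. T. Freeman, and Y. Weiss, Constructing free-energy approximations and generalized belief propagation algorithms, IEEE Trans. Inf. Theory \textbf{51}, 2282 (2005).

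\bibitem{CC} M. Chertkov and V. Y. Chernyak, Loop calculus in statistical physics and information science, Phys. Rev. E \textbf{73}, 065102 (2006).

\bibitem{CCM} M. Chertkov, V. Chernyak, and Y. Maximov, Gauges, loops, and polynomials for partition functions of graphical models, arXiv:1811.04713.

\bibitem{Weiss} Y. Weiss, Correctness of local probability propagation in graphical models with loops, Neural Comput. \textbf{12}, 1 (2000).

\bibitem{MM} M. M\'ezard and A. Montanari, \emph{Information, Physics, and Computation} (Oxford University Press, 2009), Ch. 19.

\bibitem{CP} A. Coja-Oghlan and W. Perkins, Bethe states of random factor graphs, Commun. Math. Phys. \textbf{366}, 173 (2019).

\bibitem{KMCP} C. Knoll, D. Mehta, T. Chen, and F. Pernkopf, Fixed points of belief propagation: an analysis via polynomial homotopy continuation, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{40}, 2124 (2018).

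\bibitem{W1} Y. Watanabe, Counting the fixed points of binary belief propagation: generic degree, syzygies, and real solutions, arXiv:2610.36964.

\bibitem{W2} Y. Watanabe, The geometry of exact recovery in belief propagation, arXiv:2612.35983.

\bibitem{GH} P. Griffiths and J. Harris, \emph{Principles of Algebraic Geometry} (Wiley, 1978), Ch. 5.

\bibitem{Tsikh} A. K. Tsikh, \emph{Multidimensional Residues and Their Applications} (American Mathematical Society, 1992).

\bibitem{AB} M. F. Atiyah and R. Bott, A Lefschetz fixed point formula for elliptic complexes II, Ann. Math. \textbf{88}, 451 (1968).

\bibitem{BB} P. Baum and R. Bott, On the zeroes of meromorphic vector-fields, in \emph{Essays on Topology and Related Topics} (Springer, 1970).

\bibitem{CL} J. B. Carrell and D. I. Lieberman, Vector fields and Chern numbers, Math. Ann. \textbf{225}, 263 (1977).

\bibitem{FO} S. Friedland and G. Ottaviani, The number of singular vector tuples and uniqueness of best rank-one approximation of tensors, Found. Comput. Math. \textbf{14}, 1209 (2014).

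\bibitem{DOT} J. Draisma, G. Ottaviani, and A. Tocino, Best rank-$k$ approximations for tensors: generalizing Eckart--Young, Res. Math. Sci. \textbf{5}, 27 (2018).

\bibitem{WF} Y. Watanabe and K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, in \emph{Advances in Neural Information Processing Systems} (2009), arXiv:1002.3307.

\bibitem{Abel} P. Griffiths, Variations on a theorem of Abel, Invent. Math. \textbf{35}, 321 (1976).

\end{thebibliography}

\end{document}
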